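\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\problem}[3]{\par\medskip\noindent
\fbox{\begin{minipage}{0.98\textwidth}\textsc{#1.}\par
\emph{Given:} #2\par\emph{Question:} #3\end{minipage}}\par\medskip}

\title{Short Proofs for the Complexity of Low-Rank Matrix Signing \\ and Entrywise Power Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entrywise power matrix factorization (EPMF) represents a nonnegative $m\times n$ matrix, exactly or approximately, as $|Y|^{\circ p}$ with $Y$ of rank at most $r$. Gillis, Saha, Sicilia and Vandaele determined its complexity. The exact problem is strongly NP-hard, polynomial for fixed $r$, and fixed-parameter tractable on generic inputs, while the least-squares problem is strongly NP-hard for $r=2$. We give a short proof of this whole classification. Both algorithmic statements follow from one loop, which solves for the two factors in turn and guesses signs only in the rows and columns where it fails. It takes $2^{\cO(r^3)}mn$ operations on every input, so genericity is not needed. Exact hardness follows from a block matrix with entries in $\{0,1,2\}$, and least-squares hardness from an averaging argument and a Schur complement.
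\end{abstract}

\section{Introduction}

Low-rank approximation in the Frobenius norm is solved by the singular value decomposition~\cite{EY}. Nonlinear matrix decompositions, such as that of Saul~\cite{Saul}, pass the entries of the low-rank matrix through a scalar function before comparing them with the data, and this tool then no longer applies. The function $y\mapsto |y|^p$, for a fixed integer $p\geq1$, gives entrywise power matrix factorization (EPMF). For $X\in\R_{\geq0}^{m\times n}$ and a rank $r$, there are two decision problems about factors $W\in\R^{m\times r}$ and $H\in\R^{r\times n}$:
\begin{enumerate}
\item \textsc{ExactEPMF}: can one achieve $X=|WH|^{\circ p}$?
\item \textsc{FroEPMF}: given also a threshold $T$, can one achieve $\|X-|WH|^{\circ p}\|_F^2\leq T$?
\end{enumerate}
Call $Y$ a \emph{signing} of a nonnegative matrix $M$ if $|Y|=M$. Low-rank matrix signing (LRMS) asks whether $M$ has a signing of rank at most $r$. This is the same question as \textsc{ExactEPMF} for $X=M^{\circ p}$.

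The least rank of a signing is known as the signless rank of $M$~\cite{GG}, and as the square root rank of $M^{\circ2}$. Fawzi, Gouveia, Parrilo, Robinson and Thomas~\cite{FGPRT} showed that computing it is weakly NP-hard. Gillis, Saha, Sicilia and Vandaele~\cite{GSSV} then classified both EPMF problems, for fixed and for variable rank. To our knowledge, theirs is the only proof of this classification so far.

\subsection{Contribution of the paper}

The main result of~\cite{GSSV} is the complexity landscape in its Table~1. We prove all of it, in the following form.

\begin{theorem}\label{thm:main}
Fix an integer $p\geq1$.
\begin{enumerate}
\item[(i)] When $r$ is part of the input, LRMS and \textsc{ExactEPMF} are strongly NP-hard, even with entries in $\{0,1,2\}$ and $\{0,1,2^p\}$, respectively.
\item[(ii)] A deterministic algorithm decides LRMS and \textsc{ExactEPMF}, and finds a solution if there is one, in $2^{\cO(r^3)}mn$ operations on every input. Hence both problems are polynomial for fixed $r$ and fixed-parameter tractable (FPT) in $r$.
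\item[(iii)] \textsc{FroEPMF} is strongly NP-hard for $r=2$, even with entries in $\{0,1,2^p\}$.
\end{enumerate}
\end{theorem}

The model of computation in (ii) is that of~\cite{GSSV}: we count arithmetic operations and comparisons of real numbers and, for \textsc{ExactEPMF}, the $p$th roots needed to form $M$ from $X$. Apart from elementary linear algebra, we use only the NP-hardness of the two problems from which we reduce. Table~\ref{tab:compare} compares the statements.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\small
\begin{tabular}{l|l|l}
 & In~\cite{GSSV} & Here \\ \hline
Hardness of LRMS & entries in $\{0,1,2,5\}$ (Thm.~2.2) & entries in $\{0,1,2\}$ (Section~\ref{sec:hard})\\
LRMS, all inputs & $2^{\cO(r^3)}m^{\cO(r^2)}n^{\cO(r)}$ (Thm.~3.2) & $2^{\cO(r^3)}mn$ (Section~\ref{sec:alg})\\
LRMS, generic inputs & $2^{\cO(r^3)}mn$ (Thm.~3.8) & special case of the previous line\\
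Hardness of \textsc{FroEPMF} & $r=2$, entries in $\{0,1,2^p\}$ (Thm.~4.1) & same statement (Section~\ref{sec:fro})
\end{tabular}
\caption{The four parts of the classification.}
\label{tab:compare}
\end{table}

\subsection{Proof overview and algorithmic ideas}

\paragraph{ExactEPMF.}
\begin{enumerate}
\item For hardness we keep the idea of~\cite{GSSV} of storing a truth assignment in a kernel vector. There, truth values are encoded as $1$ and $3$, and not-all-equal clauses are tested against the constant~$5$. With one-in-three clauses, the values $0$ and $1$ suffice and the clause test is a parity count.

\item The algorithm of~\cite{GSSV} rests on the observation that $(w^\top h)^2$ is linear in $ww^\top$, which lies in a space of dimension $\binom{r+1}{2}$; the same lifting is familiar from phase retrieval~\cite{CSV}. We use this observation too. In~\cite{GSSV}, one enumerates all candidates for a nonsingular block and all candidates for a set of rows that spans after lifting. Five further lemmas then show that both enumerations stop at once on generic inputs.

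We drop both enumerations. Starting with no rows and no columns, we try to complete the factorization, and a failed attempt tells us which row or column to add. That row (after lifting) or column is automatically independent of the earlier ones, so there are few failures. Branching on a violated constraint is a standard device in parameterized algorithms~\cite[Chapter~3]{Cygan}. Here it makes the nonsingularity tests, the stopping rules and all probabilistic arguments unnecessary.
\end{enumerate}

\paragraph{FroEPMF.}
We keep the instance of~\cite{GSSV}, a binary block bordered by repeated rows and columns, and replace its analysis. The original argument normalizes the factors $W$ and $H$, excludes a degenerate position by one auxiliary lemma, and propagates bounds through the factors with a second one. We work with the product instead. By averaging, two border rows and two border columns are nearly exact, and in rank two they determine the binary block through the skeleton formula~\cite{GTZ}. One norm estimate then suffices. Vandaele~\cite{Van} uses a Schur complement in a similar way, with a single border row and column, for rank-two nonnegative matrix factorization.

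\subsection{Outline and notation of the paper}

Sections~\ref{sec:hard}, \ref{sec:alg} and~\ref{sec:fro} prove parts (i), (ii) and (iii) of Theorem~\ref{thm:main}, and can be read independently.

\paragraph{Notation.}
Absolute values, the product $\circ$ and the power $A^{\circ p}$ act entrywise. For ordered lists $I$ and $J$ of indices, $A(I,J)$ is the corresponding submatrix, and a colon stands for all indices. We write $I_n$ for the identity matrix, and $\zero$ and $\one$ for arrays of zeros and ones, with the size omitted when it is clear. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Matrices may have no rows or no columns, and an empty sum is zero.

\section{NP-hardness of ExactEPMF}\label{sec:hard}

We reduce from the following NP-complete problem; see~\cite{Schaefer} and~\cite[Problem~LO4]{GJ}.

\problem{Monotone 1-in-3 SAT}
{a matrix $A\in\{0,1\}^{m\times n}$ with three ones in each row. The support of a row is a \emph{clause}.}
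{is there $x\in\{0,1\}^n$ with $Ax=\one_m$?}

\paragraph{The reduction.}
Take $r=n+1$ and the following matrix with $n+2$ columns:
\[
M=\begin{pmatrix}
1 & 1 & \zero_n^\top\\
\one_n & \one_n & 2I_n\\
2\,\one_m & \zero_m & A
\end{pmatrix}.
\]

\begin{theorem}\label{thm:hard}
The matrix $M$ has a signing of rank at most $n+1$ if and only if $A$ is a yes-instance of \textsc{Monotone 1-in-3 SAT}.
\end{theorem}

\begin{proof}
A signing has rank at most $n+1$ if and only if it has a nonzero kernel vector $(\alpha,\beta,z)$, where $z\in\R^n$. By negating columns we may take this vector nonnegative. The rows are signed independently, so the question is whether some nonzero $(\alpha,\beta,z)\geq0$ satisfies each of the equations
\[
\pm\alpha\pm\beta=0,\qquad
\pm\alpha\pm\beta\pm2z_i=0\ \ (1\leq i\leq n),\qquad
\pm2\alpha\pm z_i\pm z_j\pm z_k=0\ \ (\{i,j,k\}\text{ a clause})
\]
for some choice of its signs. The first two groups say exactly that $\beta=\alpha$ and $z\in\{0,\alpha\}^n$. Thus $\alpha\neq0$, and we scale to $\alpha=1$. A signed sum of three bits can equal $2$ if and only if exactly two of them are $1$. The last group therefore says exactly that $x=\one_n-z$ satisfies $Ax=\one_m$.
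\end{proof}

The entries of $M$ lie in $\{0,1,2\}$ and those of $M^{\circ p}$ in $\{0,1,2^p\}$, which proves Theorem~\ref{thm:main}(i).

\section{An FPT algorithm for LRMS and ExactEPMF}\label{sec:alg}

\subsection{Low-rank matrix signing for arbitrary inputs}

When one factor is known, the other can be found by brute force, one column or row at a time.

\begin{lemma}\label{lem:solve}
Let $A\in\R^{\ell\times k}$ with $k\leq r$, and let $b\in\R^\ell_{\geq0}$. A deterministic procedure finds $x\in\R^k$ with $|Ax|=b$, or reports that there is none, in $2^{\cO(r)}(\ell+1)$ operations.
\end{lemma}

\begin{proof}
By Gaussian elimination, select rows of $A$ that form a basis of its row space. There are at most $r$ of them, and the entries of $Ax$ in these rows determine $Ax$. For each signing of the corresponding entries of $b$, compute one $x$ that produces these values and test whether $|Ax|=b$.
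\end{proof}

Algorithm~\ref{alg} applies this procedure to the two factors in turn. It keeps a list $I$ of rows and a list $J$ of columns, and the only signs that it guesses are those of $M(I,J)$. Let $d=\binom{r+1}{2}$ be the dimension of the space of symmetric $r\times r$ matrices.

\begin{algorithm}[ht]
\caption{Low-rank matrix signing by adding the rows and columns that fail}
\label{alg}
\begin{algorithmic}[1]
\Require $M\in\R_{\geq0}^{m\times n}$ and an integer $r\geq1$.
\Ensure Factors $W,H$ of inner dimension at most $r$ with $|WH|=M$, if they exist.
\ForAll{$S\in\{\pm1\}^{d\times r}$}
  \State Let $I$ and $J$ be empty lists.
  \While{$|I|\leq d$ and $|J|\leq r$}\label{l:while}
    \State $B\gets S(1{:}|I|,\,1{:}|J|)\circ M(I,J)$.\label{l:B}
    \State Solve $|BH|=M(I,:)$ for $H$. If column $j$ fails, append $j$ to $J$ and go to line~\ref{l:while}.\label{l:H}
    \State Solve $|WH|=M$ for $W$. If row $i$ fails, append $i$ to $I$ and go to line~\ref{l:while}.\label{l:W}
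    \State \Return $(W,H)$.\label{l:ret}
  \EndWhile
\EndFor
\State \Return ``infeasible''.
\end{algorithmic}
\end{algorithm}

Line~\ref{l:H} calls Lemma~\ref{lem:solve} on the columns in order, and line~\ref{l:W} on the rows in order. A column or row \emph{fails} if its equation has no solution. Each line stops at its first failure.

\begin{theorem}\label{thm:alg}
For every $M\in\R^{m\times n}_{\geq0}$ and $r\geq1$, Algorithm~\ref{alg} takes $2^{\cO(r^3)}mn$ operations. It returns the factors of a signing of $M$ of rank at most $r$ if there is one, and ``infeasible'' otherwise.
\end{theorem}

\begin{proof}
There are $2^{dr}$ matrices $S$. For each, the while loop makes at most $d+r+1$ passes, and a pass costs $2^{\cO(r)}mn$ by Lemma~\ref{lem:solve}. This gives the running time. Any returned pair satisfies $|WH|=M$ and has inner dimension $|J|\leq r$.

It remains to show that a pair is returned whenever $M$ has a signing $Y=UV$ with $U\in\R^{m\times r}$ and $V\in\R^{r\times n}$. Let $u_i^\top$ be the rows of $U$ and $v_j$ the columns of $V$. Consider the run of the while loop, from empty lists, in which line~\ref{l:B} is replaced by $B\gets Y(I,J)$.

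\medskip\noindent\textbf{Step 1: column $j$ cannot fail if $v_j$ is in the span of $(v_b)_{b\in J}$.}
Indeed, $v_j=V(:,J)h$ gives $Bh=Y(I,j)$, and hence $|Bh|=M(I,j)$.

\medskip\noindent\textbf{Step 2: row $i$ cannot fail if $u_iu_i^\top$ is in the span of $(u_au_a^\top)_{a\in I}$.}
Write $u_iu_i^\top=\sum_{a\in I}\lambda_au_au_a^\top$. Then every vector $y=Ux$ satisfies $y_i^2=\sum_{a\in I}\lambda_ay_a^2$. This applies to the columns of $Y$, and to those of $Z=Y(:,J)H$, where $H$ is the matrix just computed in line~\ref{l:H}. Since $|Z(I,:)|=|BH|=|Y(I,:)|$,
\[
Z(i,j)^2=\sum_{a\in I}\lambda_aZ(a,j)^2=\sum_{a\in I}\lambda_aY(a,j)^2=Y(i,j)^2\qquad\text{for all }j.
\]
So $W(i,:)=Y(i,J)$ solves the equation of row $i$.

\medskip\noindent\textbf{Step 3: conclusion.}
By Steps~1 and~2, the families $(v_b)_{b\in J}$ and $(u_au_a^\top)_{a\in I}$ stay linearly independent as the lists grow. Hence $|J|\leq r$ and $|I|\leq d$ throughout, and the run must end at line~\ref{l:ret}. For the final lists $I$ and $J$, choose $S\in\{\pm1\}^{d\times r}$ whose leading block carries the signs of $Y(I,J)$, with arbitrary signs at zero entries. All earlier lists are prefixes of the final ones, so the iteration with this $S$ is exactly the run just considered. The algorithm therefore returns a pair, at this iteration or before.
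\end{proof}

\begin{remark}[Smallest rank]
Run Algorithm~\ref{alg} with ranks $1,2,\dots,r$ and stop at the first success. This finds a signing of least rank, provided that rank is at most $r$. If $M=|Y|$ with $Y$ of rank $r_\star\geq1$, the cost is $2^{\cO(\tilde r^3)}mn$ with $\tilde r=\min(r,r_\star)$. This is the bound obtained for generic $Y$ in~\cite[Theorem~3.8]{GSSV}.
\end{remark}

\begin{remark}[Bit complexity]
Each pass computes $H$ and then $W$ afresh from $M$, by elimination on matrices with at most $r$ columns. For rational $M$, all numbers in these computations thus have bit size polynomial in $r$ and in the largest bit size of an entry of $M$. So the algorithm is also FPT in the Turing model, and strongly polynomial for fixed $r$.
\end{remark}

\subsection{Complexity of ExactEPMF}

\begin{corollary}\label{cor:exact}
\textsc{ExactEPMF} can be decided, and factors found if they exist, with $mn$ extractions of $p$th roots and $2^{\cO(r^3)}mn$ further operations.
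\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:alg} to $M=X^{\circ1/p}$, and pad the factors with zeros to inner dimension $r$.
\end{proof}

Theorem~\ref{thm:alg} and Corollary~\ref{cor:exact} prove Theorem~\ref{thm:main}(ii).

\section{Strong NP-hardness of FroEPMF in rank two}\label{sec:fro}

As in~\cite{GSSV}, we start from the following problem, which Gillis and Vavasis proved NP-hard~\cite[Theorem~1]{GV}.

\problem{Cut-Norm}
{$M\in\{\pm1\}^{s\times t}$ and an integer $D$ with $0\leq D\leq st$.}
{are there $u\in\{\pm1\}^s$ and $v\in\{\pm1\}^t$ with $u^\top Mv\geq D$?}

\paragraph{The reduction.}
The instance, including the value of $N$, is that of~\cite[Theorem~4.1]{GSSV}. Set
\[
B=\frac{\one+M}{2},\qquad T=\frac{st-D}{2},\qquad \delta=\frac1{24pst},\qquad
N=\left\lceil\max\left\{\frac{st}{\delta^2},\frac{\sqrt{st}}{\delta^p}\right\}\right\rceil .
\]
Let $X$ be the $(s+2N)\times(t+2N)$ matrix obtained from
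\[
\begin{pmatrix}B&\one_{s\times2}\\ \one_{2\times t}&2^pI_2\end{pmatrix}
\]
by replacing each of the last two rows, and then each of the last two columns, by a group of $N$ copies.

\begin{theorem}\label{thm:fro}
Some matrix $Y$ of rank at most two satisfies $\|X-|Y|^{\circ p}\|_F^2\leq T$ if and only if $(M,D)$ is a yes-instance of \textsc{Cut-Norm}.
\end{theorem}

\begin{proof}
For sign vectors $u$ and $v$, put
\[
P_u=\begin{pmatrix}\one_s&u\end{pmatrix},\qquad
Q_v=\begin{pmatrix}\one_t&v\end{pmatrix}^\top,\qquad
Z=\tfrac12P_uQ_v=\frac{\one+uv^\top}{2}.
\]
The binary matrices $Z$ and $B$ differ in $\mu=(st-u^\top Mv)/2$ positions. Thus $u^\top Mv\geq D$ if and only if $\mu\leq T$.

\medskip\noindent\textbf{If part.}
Take $u,v$ with $\mu\leq T$. In the rank-two matrix
\[
\begin{pmatrix}P_u\\2I_2\end{pmatrix}\begin{pmatrix}\frac12Q_v&I_2\end{pmatrix}
=\begin{pmatrix}Z&P_u\\Q_v&2I_2\end{pmatrix},
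\]
repeat the last two rows and columns as in $X$. The result $Y$ satisfies $\|X-|Y|^{\circ p}\|_F^2=\|B-Z\|_F^2=\mu$.

\medskip\noindent\textbf{Only if part.}
Let $Y$ have rank at most two and squared error at most $T$. Note that $T\leq st$.

\medskip\noindent\textbf{Step 1: some border is nearly exact.}
Keep the first $s$ rows and $t$ columns of $Y$, together with one row or column from each of the four groups. This gives a submatrix $\left(\begin{smallmatrix}C&P\\Q&G\end{smallmatrix}\right)$ with $G$ of size $2\times2$. Over the $N^4$ choices, the average of
\[
\|B-|C|^{\circ p}\|_F^2+N\|\one-|P|^{\circ p}\|_F^2+N\|\one-|Q|^{\circ p}\|_F^2+N^2\|2^pI_2-|G|^{\circ p}\|_F^2
\]
is $\|X-|Y|^{\circ p}\|_F^2$. Fix a choice for which this sum is at most $T$. For $a,b\geq0$ we have $|a-1|\leq|a^p-1|$ and $|a-b|^p\leq|a^p-b^p|$. So the entries of $|P|$ and $|Q|$ are within $\sqrt{st/N}\leq\delta$ of $1$, and the entries of $|G|$ are within $(\sqrt{st}/N)^{1/p}\leq\delta$ of those of $2I_2$.

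Negating rows and columns changes neither $|Y|$ nor the rank of $Y$. Use the two border rows to make the diagonal of $G$ positive, then the first $s$ rows to make $P(:,1)$ positive, and the first $t$ columns to make $Q(1,:)$ positive. Let $u$ and $v$ be the sign vectors of $P(:,2)$ and $Q(2,:)$. Now $P$, $Q$ and $G$ are entrywise within $\delta$ of $P_u$, $Q_v$ and $2I_2$.

\medskip\noindent\textbf{Step 2: the border determines $C$.}
Since $\|\frac12G-I_2\|\leq\delta$, the matrix $G$ is invertible, and the Neumann series gives $\|2G^{-1}-I_2\|\leq\delta/(1-\delta)$. The submatrix has rank at most two, so the Schur complement $C-PG^{-1}Q$ vanishes. Compare
\[
C(i,j)=P(i,:)\;G^{-1}\;Q(:,j)\qquad\text{with}\qquad Z(i,j)=P_u(i,:)\;\tfrac12I_2\;Q_v(:,j).
\]
The three factors of $Z(i,j)$ have norms $\sqrt2$, $\frac12$ and $\sqrt2$, whose product is $1$. The factors of $C(i,j)$ differ from them by relative errors, in norm, of at most $\delta$, $\delta/(1-\delta)$ and $\delta$. Expanding the product and using $\delta\leq\frac15$, we get
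\[
|C(i,j)-Z(i,j)|\leq(1+\delta)^2\Bigl(1+\frac{\delta}{1-\delta}\Bigr)-1=\frac{3\delta+\delta^2}{1-\delta}\leq4\delta .
\]

\medskip\noindent\textbf{Step 3: counting.}
A position with $Z(i,j)\neq B(i,j)$ thus contributes a squared error of at least $(1-4\delta)^{2p}$ if $B(i,j)=0$, and at least $(1-4\delta)^2$ if $B(i,j)=1$. Both are at least $1-8p\delta$. Hence
\[
T\geq\mu(1-8p\delta)\geq\mu-8p\delta st=\mu-\tfrac13 .
\]
As $\mu-T$ is an integer multiple of $\frac12$, we conclude that $\mu\leq T$.
\end{proof}

For fixed $p$, the number $N$ is polynomial in $st$, the entries of $X$ lie in $\{0,1,2^p\}$, and $2T$ is an integer between $0$ and $st$. This proves Theorem~\ref{thm:main}(iii). One may also require $T>0$, because the case $D=st$ only asks whether $M$ has rank one.

\section{Conclusion}

We have reproved the complexity classification of EPMF from~\cite{GSSV} with three short arguments: a kernel computation, a dimension count and a Schur complement estimate. The dimension count also shows that LRMS is fixed-parameter linear on all inputs. We have not tried to improve the factor $2^{\cO(r^3)}$, and we have not addressed the question, raised in~\cite{GSSV}, of hardness for binary input matrices.

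\end{document}
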